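# Worst Case Analysis of Rounding for Integer Programs with One Negative Entry per Column

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integer program minimize $cx$, $Ax\ge b$, $x\ge 0$, $x$ integer, in which $c\ge 0$, $b>0$, $|a_{ij}|\le b_i$, and each column of $A$ may contain one negative entry. We give a deterministic polynomial algorithm whose solution costs $O(\log m)$ times the linear programming optimum, where $m$ is the number of rows. Unless $\mathcal P=\mathcal{NP}$ this order is best possible, even for non-negative data. The bound comes from a rounding theorem for matrices with entries in $[-1,1]$ and at most one negative entry per column. It has the form of the randomized rounding bound, but with the net value of each row in place of the sum of the absolute values of its terms. If two negative entries per column are allowed, then for some $\kappa>0$ no polynomial algorithm has error ratio $m^\kappa$ unless $\mathcal P=\mathcal{NP}$.

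---

## 1. Introduction

This paper concerns the program

$$\text{minimize } cx\quad\text{subject to}\quad Ax\ge b,\quad x\ge 0,\quad x \text{ integer}, \tag{P}$$

where $A$ is an $m\times n$ matrix that may have negative entries, the data are rational, and

$$c\ge 0,\qquad b>0,\qquad |a_{ij}|\le b_i\ \text{ for all } i,j. \tag{1.1}$$

We show that if each column has at most one negative entry, then (P) can be approximated within $O(\log m)$. In such a program a row is a good, and a column is an activity that uses up one kind of good and yields any number of kinds. Cutting and disassembly are examples. The activities may form cycles, and the amount of a good that is made and used up again may be far larger than the demand for it.

For non-negative integral data Dobson [8] proved that the error of a greedy heuristic is logarithmic in the largest column sum. Randomized rounding (Raghavan and Thompson [19]) gives $O(\log m)$ for all non-negative data. The refinements in [15], [6] and [5] lead to $(1+o(1))\ln d$, where $d=\max_j\sum_i|a_{ij}|/b_i$. Dobson also asked about negative entries. He showed that for a class of 0-1 programs with entries $0,\pm1$, any constant error bound can be reduced to $1+\epsilon$, and he regarded this as evidence against an extension. His construction uses zero right-hand sides and many negative entries in a column.

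Under (1.1), discrepancy theory bounds the integrality gap for arbitrary signs by $O(\sqrt m)$ (Spencer [20]) and by $O(\sqrt d)$ (the solution of the Komlós problem by Guo, Fang and Lu [10]). We know of no better earlier bound for one negative entry per column.

The obstacle is cancellation. If $|a_{ij}|\le 1$ and $x$ is rounded independently to $z$, the error in row $i$ is bounded by

$$\epsilon\sum_j|a_{ij}|x_j+O(\epsilon^{-1}\log m).$$

This says nothing about a row in which large production and large consumption nearly balance. Our main theorem is that with one negative entry per column, and for any given $0<\epsilon\le1$, one can achieve

$$\epsilon\,\Big|\sum_j a_{ij}x_j\Big|+O(\epsilon^{-1}\log mn).$$

Balanced rows have previously been handled under special structure: network flows by path decomposition [19], trees by top-down rounding (Garg, Konjevod and Ravi [9]), and matrices with small column sums by iterated rounding (Beck and Fiala [3], Bansal [2]). Here the positive entries may have any pattern and any column sums.

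Several of our tools are borrowed. Rabani, Sinclair and Wanka [17] followed rounding errors with a Markov chain in load balancing. Our column order is a smallest-last order in the sense of Matula and Beck [16]. One correction term is the drift of the self-balancing walk of Alweiss, Liu and Sawhney [1], and the final choice rule is a pessimistic estimator (Raghavan [18]). What lets them work together is Lemma 2.3, which finds a column whose sum is small after elimination, and Lemma 2.4, a variance bound independent of the amounts in circulation.

The algorithm and the rounding theorem are in § 2. In § 3 we deduce the approximation bound, and a version with upper bounds in which the constraints may be violated slightly. § 4 applies the theorem to equality constraints. § 5 shows what fails with two negative entries per column, with zeros in $b$, or with $\log d$ in place of $\log m$.

## 2. The Rounding Algorithm and Its Error Analysis

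In this section $|a_{ij}|\le 1$ and each column has at most one negative entry. We are given $x\ge0$, $c\ge 0$ and $0<\epsilon\le 1$. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and put

$$\ell=\lceil\log_2(16mn^2)\rceil,\qquad L=144\,\ell,\qquad \delta=\epsilon/3,\qquad \beta=24\,\ell/\delta^2 .$$

A column with $x_j=0$ gets $z_j=0$ and is deleted, which can only reduce $L$. If $\epsilon<1/n$ the algorithm returns $z=\lfloor x\rfloor$. So suppose that $x>0$ and $\epsilon\ge 1/n$.

Let $t(j)$ be the row of the negative entry of column $j$, if there is one. The idea is that when rounding makes the supply of a good one percent too high, the unrounded activities that consume it should also run one percent high. This moves the error to other rows, and perhaps back again. We follow it with a random walk. Let

$$D_i=\beta+\max\Big(\sum_j a_{ij}^+x_j,\ \sum_j a_{ij}^-x_j\Big).$$

For a set $J$ of columns, thought of as those already rounded, the *$J$-walk* moves as follows.

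* From row $i$ it goes to column $j$ with probability $a_{ij}^+x_j/D_i$. With the remaining probability it stops.
* At column $j$ it stops if $j\in J$ or if the column has no negative entry. Otherwise it goes to row $t(j)$.

Let $G^J_{ik}$ be $1/D_k$ times the expected number of visits to row $k$ by the $J$-walk started at row $i$, counting the start as a visit. Define

$$h^J_{ij}=\sum_k G^J_{ik}\,a^+_{kj}\quad (j\in J),\qquad\qquad N^J_i=\sum_{j\in J}a^-_{ij}x_j .$$

The algorithm first renumbers the columns. In the new numbering write $[j]=\{1,\dots,j\}$, and define vectors $h^j,q^j\in\mathbb R^m$ and a number $v_j$ by

$$h^j_i=h^{[j]}_{ij},\qquad q^j_i=N_i^{[j]}h^j_i-a^-_{ij},\qquad v_j=\min(x_j,1).$$

It then rounds the variables in order, each time minimizing a penalty $\Psi_j$ given in (2.3) below. If column $j$ has no negative entry, read $\theta_{t(j)}$ as $0$.

**Round**

> $J\leftarrow\{1,\dots,n\}$
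>
> **while** $J\ne\emptyset$ **do**
>
> > $k\leftarrow\operatorname{argmin}_{j\in J}\sum_i N^J_ih^J_{ij}$
> >
> > give column $k$ the position $|J|$, and remove it from $J$
>
> renumber the columns by position
>
> $\theta^0\leftarrow 0,\quad \phi^0\leftarrow 0$
>
> **for** $j=1,\dots,n$ **do**
>
> > $\hat x_j\leftarrow x_j\big(1+\theta^{j-1}_{t(j)}\big)-(v_j/\beta)\langle q^j,\phi^{j-1}\rangle$
> >
> > $z_j\leftarrow$ whichever of $\lfloor\hat x_j\rfloor$, $\lceil\hat x_j\rceil$ gives the smaller $\Psi_j$
> >
> > $\eta_j\leftarrow z_j-x_j\big(1+\theta^{j-1}_{t(j)}\big)$
> >
> > $\theta^j\leftarrow\theta^{j-1}+\eta_jh^j,\qquad \phi^j\leftarrow\phi^{j-1}+\eta_jq^j$

**Theorem 2.1.** Let $A$ have entries in $[-1,1]$ and at most one negative entry per column, and let $x\ge0$, $c\ge0$ and $0<\epsilon\le1$. In polynomial time the algorithm returns an integer vector $z$ such that

(a) $\lfloor(1-\epsilon)x_j\rfloor\le z_j\le\lceil(1+\epsilon)x_j\rceil$ for all $j$,

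(b) $\big|(Az)_i-(Ax)_i\big|\le\frac\epsilon3(Ax)_i^++L/\epsilon$ for all $i$,

(c) $cz\le(1+2\epsilon)\,cx$.

If $\epsilon<1/n$ this is clear, since rounding down changes each row by at most $n<1/\epsilon$. For the remaining case we need five lemmas.

**Lemma 2.2.** For every $J$ and $i$,

$$\sum_kG^J_{ik}\le\frac1\beta,\qquad 0\le h^J_{ij}\le\frac1\beta,\qquad\sum_{j\in J}x_jh^J_{ij}\le1 .$$

Moreover $G^J_{ik}$ does not increase when $J$ is enlarged.

*Proof.* Each visit to row $k$ ends the walk with probability at least $\beta/D_k$, and the walk ends only once. This gives the first inequality, and the second follows from $a^+_{kj}\le1$. The number $x_jh^J_{ij}$ is the probability that the walk ends in column $j$, which gives the third. Enlarging $J$ can only stop the walk sooner. ∎

The vector $q^j$ is what remains of column $j$ after the later columns have absorbed their share of it. Although the columns of $A$ may be dense, the order makes every $q^j$ short.

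**Lemma 2.3.** $\|q^j\|_1\le2$ and $\|q^j\|_2^2\le2$ for all $j$.

*Proof.* For any non-empty $J$, Lemma 2.2 gives

$$\sum_{j\in J}x_j\sum_iN^J_ih^J_{ij}\ \le\ \sum_iN^J_i\ =\ \sum_{j\in J}x_j\sum_ia^-_{ij}\ \le\ \sum_{j\in J}x_j .$$

So the minimum taken in the first loop is at most 1. Hence $q^j$ is the difference of two non-negative vectors, each with sum at most 1. ∎

**Lemma 2.4.** For every row $i$,

$$\sum_{j=1}^n x_j\,(h^j_i)^2\le\frac2\beta .$$

*Proof.* Let $g^r$ be the vector $(G^{[r]}_{ik})_k$ for $1\le r\le n$, let $g^{n+1}=0$, and put $\sigma^r=g^r-g^{r+1}\ge0$. Let $A_j^+$ be the positive part of column $j$. For $r\ge j$ we have

$$h^{[r]}_{ij}=\sum_{r'\ge r}\langle\sigma^{r'},A^+_j\rangle .$$

Expand the square of this sum for $r=j$, and group the products by their smaller index. This gives

$$(h^j_i)^2\le2\sum_{r\ge j}\langle\sigma^r,A_j^+\rangle\,h^{[r]}_{ij}\le2\sum_{r\ge j}\|\sigma^r\|_1\,h^{[r]}_{ij}.$$

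Multiply by $x_j$, sum, and use Lemma 2.2 twice:

$$\sum_jx_j(h^j_i)^2\le2\sum_r\|\sigma^r\|_1\sum_{j\le r}x_jh^{[r]}_{ij}\le2\sum_r\|\sigma^r\|_1=2\|g^1\|_1\le\frac2\beta. \qquad ∎$$

Next we show that $\theta^n$ and $\phi^n$ account for the whole error.

**Lemma 2.5.** However the numbers $z_j$ are chosen,

$$(Az)_i-(Ax)_i=\big((Ax)_i^++\beta\big)\,\theta^n_i+\phi^n_i .$$

*Proof.* Put $y=z-x$. We claim that for all $j$

$$\theta^j_i=\sum_{r\le j}h^{[j]}_{ir}\,y_r,\qquad\qquad\phi^j_i=N^{[j]}_i\theta^j_i-\sum_{r\le j}a^-_{ir}\,y_r. \tag{2.1}$$

Both hold for $j=0$. Assume them for $j-1$.

The first sum is the expected payoff of the $[j]$-walk from $i$, if it pays $y_r/x_r$ on ending in a column $r\le j$ and nothing otherwise. Run the $[j]$-walk and the $[j-1]$-walk together. Their payoffs agree unless they reach column $j$, which has probability $x_jh^j_i$. In that event the first pays $y_j/x_j$, while the second has expected payoff $\theta^{j-1}_{t(j)}$. So the sum increases by $h^j_i\big(y_j-x_j\theta^{j-1}_{t(j)}\big)=h^j_i\eta_j$, as does $\theta_i$.

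Since $a^-_{ij}=0$ unless $i=t(j)$, the right side of the second equation increases by

$$N^{[j]}_ih^j_i\eta_j+a^-_{ij}\big(x_j\theta^{j-1}_i-y_j\big)=\big(N^{[j]}_ih^j_i-a^-_{ij}\big)\eta_j=q^j_i\eta_j .$$

This proves (2.1).

The $[n]$-walk stops at the first column it meets, so $h^{[n]}_{ir}=a^+_{ir}/D_i$. Therefore (2.1) with $j=n$ gives

$$(Ay)_i=D_i\theta^n_i-\big(N^{[n]}_i\theta^n_i-\phi^n_i\big).$$

Finally $D_i-N_i^{[n]}=(Ax)_i^++\beta$. ∎

Let $\xi_j=z_j-\hat x_j$ be the rounding error at step $j$. Then

$$\eta_j=\xi_j-(v_j/\beta)\langle q^j,\phi^{j-1}\rangle. \tag{2.2}$$

**Lemma 2.6.** For $1\le l\le n$, each of the quantities $\theta^l_i$ and $\phi^l_i/\beta$ can be written as $\sum_{j\le l}w_j\xi_j$, where the coefficients do not depend on $z$ and satisfy

$$|w_j|\le\frac3\beta,\qquad\sum_{j\le l}v_jw_j^2\le\frac3\beta .$$

*Proof.* Both quantities have the form $\sum_{j\le l}f_j\eta_j+\langle p^l,\phi^l\rangle/\beta$. For the first take $f_j=h^j_i$ and $p^l=0$. For the second take $f=0$ and let $p^l$ be the $i$'th unit vector. In either case Lemmas 2.2 and 2.4 give

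$$|f_j|\le1/\beta,\qquad\|p^l\|_2^2+\beta\sum_jv_jf_j^2\le2 .$$

For $j=l,\dots,1$ define

$$w_j=f_j+\langle p^j,q^j\rangle/\beta,\qquad p^{j-1}=p^j-v_jw_jq^j ,$$

and let $F_j=\sum_{r\le j}f_r\eta_r+\langle p^j,\phi^j\rangle/\beta$. By (2.2),

$$F_j=\sum_{r<j}f_r\eta_r+\langle p^j,\phi^{j-1}\rangle/\beta+w_j\eta_j=F_{j-1}+w_j\xi_j .$$

As $F_0=0$, this is the required representation.

Now use $v_j\|q^j\|_2^2\le2$ and $2w_jf_j\le w_j^2+f_j^2$:

$$\begin{aligned}\|p^{j-1}\|_2^2&=\|p^j\|_2^2-2\beta v_jw_j(w_j-f_j)+v_j^2w_j^2\|q^j\|_2^2\\&\le\|p^j\|_2^2+\beta v_jf_j^2-(\beta-2)v_jw_j^2 .\end{aligned}$$

Summing shows that $\|p^j\|_2^2\le2$ for every $j$ and that $(\beta-2)\sum_jv_jw_j^2\le2$. The first bound and Lemma 2.3 give $|w_j|\le1/\beta+2/\beta$. The second gives the remaining inequality, because $\beta\ge6$. ∎

We can now define the penalty and prove Theorem 2.1. Let $\mathcal W$ be the list of the $4mn$ vectors $\pm w$ supplied by Lemma 2.6, with $w_j=0$ for $j>l$. Put $\mu=\delta\beta/12=2\ell/\delta$ and $E(s)=1+s+s^2$. Then $E(s)\ge\exp(s)$ for $|s|\le1$, and $|\mu w_j\xi_j|\le\delta/4$. Define

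$$\Psi_j=\frac{\sum_{r\le j}c_rz_r+(1+\epsilon)\sum_{r>j}c_rx_r}{(1+2\epsilon)\,cx}+6^{-\ell}\sum_{w\in\mathcal W}\ \prod_{r\le j}E(\mu w_r\xi_r)\prod_{r>j}\big(1+2\mu^2v_rw_r^2\big). \tag{2.3}$$

If $cx=0$ then $c=0$, and the first term is omitted.

**Claim.** For each $j$ we have $\Psi_j<1$, statement (a) holds for $z_1,\dots,z_j$, and

$$|\theta^j_i|\le\delta,\qquad|\phi^j_i|\le\delta\beta\qquad\text{for all } i. \tag{2.4}$$

At $j=0$ the first term of (2.3) is at most $1-\epsilon/3\le1-1/(3n)$. Each product is at most $\exp(6\mu^2/\beta)=\exp(\ell)$, so the second term is at most $4mn\,2^{-\ell}\le1/(4n)$. Thus the claim holds for $j=0$.

Suppose it holds for $j-1$. By (2.4) and Lemma 2.3,

$$|\hat x_j-x_j|\le\delta x_j+2\delta v_j\le\epsilon x_j .$$

So both candidates for $z_j$ satisfy (a), and in particular are non-negative. Imagine choosing between them at random with mean $\hat x_j$. Then $z_j$ has mean at most $(1+\epsilon)x_j$, while $\xi_j$ has mean $0$ and variance at most $\min(\hat x_j,\frac14)\le2v_j$. The mean of $\Psi_j$ is therefore at most $\Psi_{j-1}$, and the algorithm's choice has $\Psi_j<1$.

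Every term of $\Psi_j$ is non-negative. Hence if $F$ is $\theta^j_i$ or $\phi^j_i/\beta$, the two terms belonging to $F$ give $6^{-\ell}\exp(\pm\mu F)<1$. So $|F|<\ell\ln6/\mu<\delta$, and the claim is proved.

Statement (c) follows from $\Psi_n<1$. By Lemma 2.5 and (2.4), the error in row $i$ is at most $\delta(Ax)_i^++2\delta\beta$. Since $2\delta\beta=L/\epsilon$, this is (b).

As for the running time, $G^J$ is the inverse of the matrix $\operatorname{diag}(D)-M^J$, where $M^J_{ik}$ is the sum of $a^+_{ij}x_j$ over $j\notin J$ with $t(j)=k$. We need $n$ such inverses. The vectors $\theta^j,\phi^j$ are given by (2.1), and each $w$ is found from a triangular linear system. So all the numbers that occur are rationals of polynomial length. ∎

Because (b) is two-sided, we may first multiply any rows by $-1$, provided $(Ax)_i^+$ is replaced by $|(Ax)_i|$. In particular the results of § 3 and § 4 also hold for Leontief-type matrices, which have at most one *positive* entry per column, with any number of rows of constant sign appended.

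## 3. The Approximation Bound and the Case of Upper Bounds

**Theorem 3.1.** Suppose that in (P) we have $c\ge0$, $b>0$ and at most one negative entry per column. Let $\rho=\max_{i,j}|a_{ij}|/b_i$, and let $x^*$ be optimal for the linear programming relaxation. In deterministic polynomial time one can find a feasible integer solution $z$ with

$$cz\le\Big(1+O\big(\sqrt{\rho\log 2m}+\rho\log 2m\big)\Big)\,cx^* .$$

In particular the error ratio is $O(\log m)$ under (1.1).

The order $\log m$ is tight. The class contains set covering, for which a ratio of $(1-\epsilon)\ln m$ implies $\mathcal P=\mathcal{NP}$ (Dinur and Steurer [7]). We have not tried to find the best constant factor.

*Proof.* Divide row $i$ by $\rho b_i$, so that the entries lie in $[-1,1]$ and every right-hand side is $1/\rho$. Take $x^*$ basic. It has at most $m$ non-zero components, so after deleting the other columns $L=O(\log2m)$. Apply Theorem 2.1 to $\alpha x^*$, where

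$$\alpha=\frac{1+\rho L/\epsilon}{1-\epsilon/3}.$$

Then $(Az)_i\ge(1-\epsilon/3)\alpha/\rho-L/\epsilon=1/\rho$ for all $i$, and $cz\le(1+2\epsilon)\alpha\,cx^*$. Choose a rational $\epsilon\le 1$ within a factor 2 of $\min(1,\sqrt{\rho L})$. ∎

With upper bounds and right-hand sides of either sign, even feasibility is $\mathcal{NP}$-hard, since set partitioning is a special case. We can still respect the upper bounds, lose nothing in cost, and nearly satisfy the constraints.

**Theorem 3.2.** Let $A$ have entries in $[-1,1]$ and at most one negative entry per column. Let $c\ge0$, let $u$ be integral, and let $0<\epsilon\le\frac13$. Suppose that $0\le x\le u$ and that $x$ satisfies constraints of the forms $(Ax)_i\ge b_i$, $(Ax)_i\le b_i$ or $(Ax)_i=b_i$, with $b_i$ of any sign. In polynomial time one can find an integer $z$ with $0\le z\le u$ and $cz\le cx$ that violates constraint $i$ by at most

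$$3\epsilon|b_i|+L/\epsilon .$$

*Proof.* Apply Theorem 2.1 to $x/(1+2\epsilon)$. Then $0\le z\le\lceil x\rceil\le u$ and $cz\le cx$, and

$$|(Az)_i-(Ax)_i|\le3\epsilon|(Ax)_i|+L/\epsilon .$$

The functions $s\mapsto s\pm3\epsilon|s|$ are non-decreasing, so the bound on the violation follows. ∎

Thus a conservation equation, with $b_i=0$, is violated by only $O(\epsilon^{-1}\log mn)$, however much flows through it.

## 4. Case of Equality Constraints

Theorem 2.1 also lets us cut a nearly balanced solution into two nearly balanced parts. In this section $L$ is computed for $m+1$ rows, and $|x|=\sum_jx_j$.

**Lemma 4.1.** Let $A$ have entries in $[-1,1]$ and at most one negative entry per column, and let $K\ge12L$. Let $x\ge0$ be an integer vector with $|x|\ge2$ and $\|Ax\|_\infty\le K$. Then $x$ can be written, in polynomial time, as a sum of non-negative integer vectors $x',x''$ with

$$|x'|,\,|x''|\le\tfrac34|x|,\qquad\|Ax'\|_\infty,\,\|Ax''\|_\infty\le K .$$

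*Proof.* If $|x|<12L$, any split with $|x'|=\lfloor|x|/2\rfloor$ will do. Otherwise append a row of ones to $A$ and round $x/2$ with $\epsilon=1$. The result $x'$ satisfies $0\le x'\le x$. Put $x''=x-x'$. A row with value $s$ at $x$ has values within $|s|/6+L$ of $s/2$ at both $x'$ and $x''$. These are at most $2|s|/3+L$ in absolute value. This is at most $K$ for the rows of $A$, and at most $3|x|/4$ for the new row. ∎

The first consequence is a Steinitz lemma. Without the sign condition, the best possible bound is of order at least $\sqrt m$.

**Theorem 4.2.** Suppose that $n\ge2$ vectors in $[-1,1]^m$ sum to zero and each has at most one negative coordinate. Then they can be ordered, in polynomial time, so that every partial sum has maximum norm $O(\log n\log mn)$.

*Proof.* Take the vectors as the columns of $A$. Starting from $x=(1,\dots,1)$, apply Lemma 4.1 repeatedly with $K=12L$. This gives a binary tree of depth $O(\log n)$ whose leaves are the vectors, and the leaves below any node have a sum of norm at most $K$. Order the leaves from left to right. A proper initial segment is a disjoint union of subtrees, at most one from each level. ∎

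The second consequence is an exact algorithm. It is the halving recursion of Jansen and Rohwedder [13], with Lemma 4.1 in place of their discrepancy bound.

**Theorem 4.3.** Let $A$ and $b$ be integral, with $|a_{ij}|\le\Delta$ and at most one negative entry per column, and let $c\ge0$. The program minimize $cx$, $Ax=b$, $x\ge0$, $x$ integer, can be solved in time

$$O\big(\|b\|_\infty+\Delta\log 2mn\big)^{2m}$$

times a polynomial in the input length.

*Proof.* Let $V$ be the set of integer $m$-vectors of maximum norm at most $\max(\|b\|_\infty,12\Delta L)$. For $y\in V$ let $f_0(y)$ be the least cost of an integer $x\ge0$ with $Ax=y$ and $|x|\le1$, or $\infty$ if there is none. Put

$$f_{r+1}(y)=\min\{f_r(y')+f_r(y''):\ y',y''\in V,\ y'+y''=y\}.$$

Every finite $f_r(y)$ is the cost of a solution of $Ax=y$. Apply Lemma 4.1 to $A/\Delta$. By induction, $f_r(y)\le cx$ for every solution with $|x|\le(4/3)^r$. A feasible program with $c\ge0$ has an optimal solution of polynomial length, so polynomially many rounds suffice. Each round examines $|V|^2$ pairs. ∎

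When $\Delta$, $\|b\|_\infty$ and $\log n$ are bounded by powers of $\log m$, the exponential factor is $2^{O(m\log\log m)}$. For arbitrary signs the factor in [13] is $O(\sqrt m\,\Delta)^{2m}$, and the exponent $m\log m$ is necessary under the Exponential Time Hypothesis [14].

## 5. Some Negative Results

The assumption $b>0$ cannot be dropped from the $O(\log m)$ bound. The group Steiner problem on a rooted tree has a variable $x_e$ for each edge, a row $x_{e'}-x_e\ge0$ whenever $e'$ is the parent of $e$, and a covering row for each group. Its entries are $0,\pm1$, with at most one $-1$ per column. Halperin and Krauthgamer [12] showed that it has no polynomial approximation within $\log^{2-\epsilon}m$ unless $\mathcal{NP}$ has quasi-polynomial Las Vegas algorithms.

A second negative entry does much more harm.

**Theorem 5.1.** Consider feasible programs (P) that satisfy (1.1) and have at most two negative entries per column.

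(a) For infinitely many $m$, one of them has integer optimum $\Omega(\sqrt{m/\log m})$ times its linear programming optimum.

(b) There is a $\kappa>0$ such that no polynomial algorithm approximates all of them within $m^\kappa$, unless $\mathcal P=\mathcal{NP}$.

We first build a block of constraints with one negative entry per column. It uses a Hadamard matrix to magnify errors, as do the reductions in [4] and [11].

Let $\Lambda\ge1$ and $W\ge2$ be integers. Let $C$ be an integer matrix with $s$ columns, each of whose rows has absolute sum at most $W$. A *witness* is a vector $u\in[0,W]^s$ with $Cu\ge0$ and $u_1=1$. Call $C$ *rigid* if no integer $u\ge0$ with $Cu\ge0$ has $1\le u_1\le\Lambda$.

Let $H$ be a Hadamard matrix whose order $Q$ is a power of two with $144\Lambda^2\le Q<288\Lambda^2$. Each row of $H$ divides $\{1,\dots,Q\}$ into two sets according to sign. Let $\mathcal T$ be the family of these $2Q$ sets. Put

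$$R=\lceil\log_2W\rceil,\qquad\gamma=\frac1{16QW(\Lambda+W)} .$$

All variables of the block are non-negative. There is a real *input* $\lambda$, there are real variables $u_j,\bar u_j$ for $j\le s$, and there are integer variables $z^{jr}_k$ for $j\le s$, $0\le r\le R$ and $k\le Q$. They satisfy

$$\lambda\ge1,\qquad W\lambda-u_j-\bar u_j+\gamma(\lambda-1)\ge0,\qquad Q2^ru_j-\sum_kz^{jr}_k+(\lambda-1)\ge0. \tag{5.1}$$

A *test* is one of the following linear forms $F$, with its tolerance $\sigma_F$:

* a component of $Cu$, or $u_1-\lambda$, or $\lambda-u_1$, with $\sigma_F=\gamma$;
* $\sum_{k\in T}z^{jr}_k-|T|2^ru_j$ for some $j$, $r$ and $T\in\mathcal T$, with $\sigma_F=1$.

Each test has its own real *output* variable $y_F$. Form $\tilde F$ from $F$ by replacing each negative term $-\nu u_j$ with $\nu(\bar u_j-Wy_F)$, and a term $-\lambda$ with $-y_F$. The remaining rows of the block are

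$$\tilde F+(\lambda-y_F)+\sigma_F(\lambda-1)\ge0. \tag{5.2}$$

When the constants are moved to the right, every row has a positive right-hand side. The input has no negative coefficient, and every other variable has exactly one. A witness gives a solution with $\lambda=y_F=1$, $\bar u_j=W-u_j$ and $z^{jr}_k=2^ru_j$. This solution is integral if the witness is, and otherwise it solves the relaxation.

**Lemma 5.2.** If $C$ is rigid, then every solution of the block with $\lambda\le\Lambda$ has an output $y_F<\lambda-\gamma$.

*Proof.* Suppose that $y_F\ge\lambda-\gamma$ for all $F$. By (5.1),

$$\bar u_j-Wy_F\le-u_j+\gamma(\Lambda+W).$$

The negative coefficients of a test have absolute sum at most $2QW$, so $\tilde F\le F+\frac18$. Now (5.2) gives $F\ge-\frac14$ for tests of the first kind, and $F\ge-\Lambda$ for tests of the second kind.

Fix $j$ and $r$, and let $g_k=z^{jr}_k-2^ru_j$. The sum of $g$ over any $T\in\mathcal T$ is at least $-\Lambda$, and by (5.1) its total is at most $\Lambda$. Hence $\|Hg\|_\infty\le3\Lambda$. Since $\|Hg\|_2^2=Q\|g\|_2^2$, we get $\|g\|_2\le3\Lambda$. The $z^{jr}_k$ are integers, so $2^ru_j$ is within $3\Lambda/\sqrt Q\le\frac14$ of an integer.

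Doubling a number within $\frac14$ of an integer doubles its distance from the integers. Taking $r=0,\dots,R$ in turn, we see that $u_j$ is within $2^{-R}/4\le1/(4W)$ of an integer $\hat u_j\ge0$. Every component of $C\hat u$ is then an integer no smaller than $-\frac12$, and $|\hat u_1-\lambda|\le\frac12$. Thus $C\hat u\ge0$ and $1\le\hat u_1\le\Lambda$, contrary to rigidity. ∎

To obtain a program of the form (P) from such rows, replace each real variable by an integer variable divided by a large common integer. Choose the divisor so that each of these columns has $\sum_i|a_{ij}|/b_i\le1$. The column of $z^{jr}_k$ has $Q+1$ entries $\pm1$, all in rows with right-hand side 1, so (1.1) holds. The replacement preserves the relaxation, the solutions given by integer witnesses, and Lemma 5.2.

*Proof of Theorem 5.1.* Take one block. Call its outputs $y_1,\dots,y_p$, put $y_0=\lambda$, and add the rows

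$$y_k-y_{k-1}+\frac{\gamma}{p\Lambda}(\lambda-1)\ge0,\qquad k=1,\dots,p .$$

Minimize $\lambda$. No column has more than two negative entries, and a witness still gives a solution of value 1. If $\lambda\le\Lambda$, the new rows force $y_k\ge\lambda-\gamma$ for all $k$. So by Lemma 5.2, if $C$ is rigid then every integer solution has value greater than $\Lambda$.

For (a), let $C$ express the equation $u_1=(\Lambda+1)u_2$, with $W=\Lambda+2$. It is rigid, and it has the witness $(1,\frac1{\Lambda+1})$. The ratio of the two optima exceeds $\Lambda$, and $m=\Theta(\Lambda^2\log\Lambda)$.

For (b) we use the case $p=\infty$ of a theorem of Hair and Sahai [11, Theorem 1.1]. Given an integer matrix $B$ with $M$ independent columns and a threshold $\tau$, it is $\mathcal{NP}$-hard to distinguish between the following cases:

(i) some integer $w\ne0$ has $\|Bw\|_\infty\le\tau$;

(ii) every integer $w\neq0$ has $\|Bw\|_\infty>M^{1/10}\tau$.

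In their reduction $M$ exceeds the length of the given formula, so the instances have length polynomial in $M$. We may round $\tau$ down to an integer.

Put $\Lambda=\lfloor M^{1/10}\rfloor$. For each $k\le M$ let $C_k$ express the inequalities

$$w_k\ge u_1,\qquad-\tau u_1\le(Bw)_i\le\tau u_1\quad\text{for all }i,$$

where $w$ is the difference of two vectors of non-negative variables. By Cramer's rule there is a $W$ of polynomial length that bounds both the absolute row sums of the $C_k$ and the entries of any $w$ in (i).

In case (i), changing the sign of $w$ if necessary, some $C_k$ has an integer witness. In case (ii) every $C_k$ is rigid. The $M$ resulting programs can be written down in polynomial time, and they have at most $M^a$ rows for some constant $a$. Discard those whose relaxation is infeasible. The others are feasible, because $b>0$ and so a suitable multiple of a rational solution is an integer solution.

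Take $\kappa=1/(20a)$, so that $m^\kappa\le\Lambda$ for large $M$. An algorithm with error ratio $m^\kappa$ then returns a value at most $\Lambda$ on one of the programs exactly when (i) holds. ∎

Finally, for non-negative data the error is logarithmic in the column sum $d$, and one may ask whether Theorem 3.1 can be sharpened in the same way. It cannot.

**Theorem 5.3.** For arbitrarily large $d$ there is a program (P) satisfying (1.1), with at most one negative entry per column, whose integer optimum is at least $\sqrt{d/288}$ times its linear programming optimum.

*Proof.* Use the matrix $C$ from part (a) above. Arrange copies of the block in a tree of depth $\Lambda/\gamma$, with each output of a non-leaf block serving as the input of one child. This nesting resembles Dobson's product construction [8, Lemma 5.2]. Minimize the input of the root.

Each column has at most one negative entry, the relaxation has value 1, and $d=Q+1\le288\Lambda^2$. Suppose an integer solution had value at most $\Lambda$. Lemma 5.2 would give a path from the root on which the input falls by more than $\gamma$ at each step. The last input on the path would then be negative, which is impossible. So the integer optimum exceeds $\Lambda\ge\sqrt{d/288}$. ∎
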